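# THE DIMENSIONS IN WHICH STABILITY OF CONVEX VECTOR EQUILIBRIUM PROBLEMS IS DECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak vector equilibrium problems on a convex body in $\mathbb R^n$ whose bifunction is continuous, vanishes on the diagonal and is cone-convex in its second variable. For semialgebraic data, we ask whether the solution mapping is continuous under all perturbations within this class. We prove that an algorithm can decide this if and only if $n\le4$. Whether one given solution persists under all such perturbations is decidable if and only if $n\le2$. For semialgebraic vector variational inequalities, under the same perturbations, the first question is decidable in every dimension. The second, with the dimension as part of the input, is undecidable even for monotone affine operators.

*Key words and phrases:* Vector equilibrium problem, Lower semicontinuity, Essential solution, Decidability, Braid group, 3-manifold.

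## 1. Introduction

Let $C\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. We write $a\le b$ if $b-a\in C$, and $a<b$ if $b-a\in\operatorname{int}C$. Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $f:K\times K\to\mathbb R^m$ be continuous, with $f(x,x)=0$ and with $f(x,\cdot)$ $C$-convex, that is, convex for the order $\le$. We call the pair $(f,K)$ a *problem*. It stands for

$$\text{(VEP)}\qquad\text{find }x\in K\text{ such that }f(x,y)\notin-\operatorname{int}C\text{ for all }y\in K,$$

and its solution set is denoted by $\Omega=\Omega(f,K)$. The case $f(x,y)=F(x)(y-x)$ is the weak vector variational inequality (VVI).

A solution is *stable* if it is a limit of solutions along every sequence of problems converging to $(f,K)$. The problem is *stable* if all its solutions are. Thus a stable problem is one at which the solution mapping of every continuous parametric family is continuous. Stable solutions correspond to the essential fixed points of Fort [9]; see also [20].

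Kimura and Yao [13] proved upper semicontinuity of the solution mapping under mild assumptions. They proved lower semicontinuity when $f(\cdot,y)$ is strictly $(-C)$-properly quasiconvex. If $f(x,x)=0$, that hypothesis allows at most one solution, as one sees by taking for $y$ the midpoint of two solutions. Other sufficient conditions use strict monotonicity and scalarization [5, 6] or degree [21]. Conditions on the gap functions of a given family appear in [22].

It is natural to ask for a necessary and sufficient condition that can be checked from the unperturbed data. We determine when an algorithmic one exists.

**Theorem 1.1.** *Fix $n\ge1$, and consider semialgebraic problems in $\mathbb R^n$, with $m$ and $C$ part of the input.*

(i) *There is an algorithm deciding whether the problem is stable if and only if $n\le4$.*

(ii) *There is an algorithm deciding whether a given rational solution is stable if and only if $n\le2$.*

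*The negative assertions hold already when $K$ is a ball, $C=\mathbb R^m_+$, and $m$ depends only on $n$. All assertions remain true if $K$ is kept fixed under perturbation.*

In dimensions three and four, therefore, one can decide whether all solutions are stable, but not whether a given one is.

The link between essential solutions and extension problems goes back to O'Neill [19]. The closest earlier algorithmic result that we know is that of Franek and Krčál [10], who used [3] to show that robust solvability of systems of equations is undecidable. Their obstruction concerns maps into spheres, and we use their idea in Section 6. Theorem 1.1 rests on other obstructions. The bound in (i) comes from the topology of subsets of $S^3$, and the bound in (ii) from braids.

Section 2 collects the tools, and Section 3 expresses stability through approximate selections. Sections 4 and 5 prove parts (ii) and (i) of Theorem 1.1, respectively. Section 6 treats vector variational inequalities.

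## 2. Preliminaries

**Definition 2.1.** Problems $(f_k,K_k)$, all with the same cone $C$, *converge* to $(f,K)$ if the graphs of $f_k$ converge to the graph of $f$ in the Hausdorff metric. For $K_k=K$ this is uniform convergence. A solution $x$ is *stable* if $\operatorname{dist}(x,\Omega(f_k,K_k))\to0$ for every such sequence.

**Remark 1.** The stable solutions form a closed set. Every limit of solutions of the problems $(f_k,K_k)$ solves $(f,K)$, so stability of the problem is the same as Hausdorff continuity of $\Omega$ at $(f,K)$. The perturbed problems need not be semialgebraic, differentiable or monotone.

A problem is *semialgebraic* if $C$, $K$ and $f$ are given by first-order formulas over the reals with rational coefficients. We use the following facts from [2].

- First-order sentences are decidable.
- Compact semialgebraic sets are semialgebraic neighborhood retracts. They can be triangulated compatibly with finitely many semialgebraic subsets.
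- (Hardt.) If $G\subset B\times\mathbb R^l$ and $B$ are semialgebraic, then $B$ has a finite partition into cells over each of which $G$ is *trivial*, that is, fibrewise semialgebraically homeomorphic to a product. A *cell* is the graph of a continuous semialgebraic map on a connected open subset of a coordinate subspace.

**Remark 2.** These objects can be computed. They exist over the real algebraic numbers, and each candidate can be tested by a first-order sentence, so an exhaustive search terminates. The same holds for simplicial approximations of semialgebraic maps, by the star condition.

We also use two classical theorems. By *Borsuk's theorem*, whether a map from a closed subset of a compact metric space into a polyhedron extends over the whole space depends only on its homotopy class. By *Cellina's theorem* [4], an upper semicontinuous map from a compact metric space to the nonempty compact intervals of $\mathbb R$ has the graph of a continuous function in every neighborhood of its graph.

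**Lemma 2.1.**

(i) ([8, Theorem A]) *It is decidable whether a simplicial map from a sphere to a simply connected finite complex is null-homotopic.*

(ii) ([3, Theorem 1.1]) *Given a finite $4$-dimensional complex $X$, a subcomplex $A$ and a simplicial map $g:A\to S^2$, it is undecidable whether $g$ extends over $X$.*

(iii) (Mihailova [17]) *Let $\mathbb F$ be the free group of rank two. Some finitely generated subgroup $H\subset\mathbb F\times\mathbb F$ has undecidable membership problem.*

(iv) *Some compact connected polyhedron in $\mathbb R^4$ has a fundamental group with undecidable word problem.*

Part (iv) combines the Novikov–Boone theorem [15] with Stallings' theorem that every finite $2$-complex embeds in $\mathbb R^4$ up to homotopy type [7].

Call a finite complex *admissible* if each of its components is homotopy equivalent to a wedge $A\vee B$ of finite complexes, where $A$ is aspherical with residually finite fundamental group and $B$ is simply connected.

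**Proposition 2.1.** *There is an algorithm which, given an admissible complex $Y$ and a simplicial map $\gamma:S^j\to Y$, decides whether $\gamma$ is null-homotopic.*

*Proof.* The case $j=0$ is clear, so let $j\ge1$ and let $Y$ be connected. We search in parallel for a simplicial null-homotopy and for a certificate that none exists.

For $j=1$, a certificate is a finite covering in which some lift of $\gamma$ is not closed. If $\gamma$ is essential, residual finiteness provides one.

For $j\ge2$, a certificate consists of a finite covering $\hat Y$, a lift $\hat\gamma$, a finite complex $B'$ with a verification that $\pi_1(B')=1$, and a simplicial map $h$ from a subdivision of $\hat Y$ to $B'$ such that $h\hat\gamma$ is essential. The last condition is checked by Lemma 2.1(i).

Suppose that $\gamma$ is essential. To see that a certificate exists, we may assume $Y=A\vee B$. In the universal covering of $Y$, collapse the contractible covering of $A$. This gives a homotopy equivalence onto a wedge of copies $B_g$ of $B$, indexed by $g\in\pi_1(A)$. The image of the lifted map lies in finitely many copies. Choose a normal subgroup of finite index modulo which their indices are distinct. In the corresponding finite covering, collapse everything except those copies. The result is simply connected, and the lifted map is essential in it. ∎

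## 3. Stability and Approximate Selections

For $z\in\mathbb R^n$ define

$$Y(z)=\{v\in S^{n-1}:\ \text{if }t>0\text{ and }z+tv\in\operatorname{int}K,\text{ then }z\in K\text{ and }f(z,z+tv)\ge0\}.$$

Call $y\in\operatorname{int}K$ a *descent point* for $z$ if either $z\notin K$, or $z\in K$ and $f(z,y)<0$. This condition is open in $(z,y)$ and convex in $y$, and every $z\notin\Omega$ has a descent point. A partition of unity gives a continuous choice $y(z)$ on $\mathbb R^n\setminus\Omega$. We fix one and put

$$u(z)=\frac{z-y(z)}{|z-y(z)|}.$$

**Lemma 3.1.**

(i) *If $(f_k,K_k)\to(f,K)$, $v_k\in Y_k(z_k)$ and $(z_k,v_k)\to(z,v)$, then $v\in Y(z)$. In particular, the graph $\operatorname{Gr}Y$ is closed.*

(ii) *$u(z)\in Y(z)$ for $z\notin\Omega$.*

(iii) *If $z\notin\Omega$ and $v\in Y(z)$, then every convex combination of $v$ and $u(z)$ is a positive multiple of an element of $Y(z)$.*

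*Proof.* (i) If $z+tv\in\operatorname{int}K$, then $z_k+tv_k\in\operatorname{int}K_k$ for large $k$. Now pass to the limit.

(ii) If $z+tu(z)\in\operatorname{int}K$, then $z$ lies between this point and $y(z)$. Hence $z\in K$. Convexity, together with $f(z,z)=0$ and $f(z,y(z))<0$, gives $f(z,z+tu(z))\ge0$.

(iii) Let $w=av+bu(z)$ with $a>0$ and $b\ge0$. Since $-u(z)\notin Y(z)$, we have $w\ne0$. Suppose that $z+tw\in\operatorname{int}K$ with $t>0$. The segment from this point to $y(z)$ contains a point $z+t'v$ with $t'>0$. Hence $z\in K$, and for some $\mu\in(0,1]$,

$$0\le f(z,z+t'v)\le\mu f(z,z+tw)+(1-\mu)f(z,y(z)).$$

Thus $f(z,z+tw)\ge0$. ∎

An *$\varepsilon$-selection* on a set $U$ is a continuous map $v:U\to S^{n-1}$ whose graph lies within distance $\varepsilon$ of $\operatorname{Gr}Y$.

**Theorem 3.1.** *For any problem and any $x_0\in\Omega$, the following are equivalent:*

(i) *$x_0$ is unstable;*

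(ii) *some closed ball $U$ about $x_0$ carries an $\varepsilon$-selection for every $\varepsilon>0$;*

(iii) *some closed ball $U$ about $x_0$ carries, for every $\varepsilon>0$, an $\varepsilon$-selection that equals $u$ wherever $\operatorname{dist}(\cdot,\Omega)\ge\varepsilon$;*

(iv) *$x_0$ is unstable under perturbations of $f$ alone.*

*Proof.* Clearly (iv) implies (i).

(i)⇒(ii). Some sequence of problems converging to $(f,K)$ has no solutions in a fixed ball $U$ about $x_0$. Their fields $u_k$ are defined on $U$. By Lemma 3.1(i) and (ii), they are $\varepsilon$-selections for large $k$.

(ii)⇒(iii). Let $v_k$ be a $1/k$-selection. Let $\chi:U\to[0,1]$ be continuous, equal to $0$ within distance $\varepsilon/2$ of $\Omega$ and to $1$ at distance at least $\varepsilon$. By Lemma 3.1(iii) and compactness, for large $k$ the map $(1-\chi)v_k+\chi u$ has no zero and its normalization is an $\varepsilon$-selection.

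(iii)⇒(iv). We may assume $0\in\operatorname{int}K$. Fix $e\in\operatorname{int}C$ and constants $M,R$ with $-Me\le f\le Me$ and $|y|\le R$ on $K$. Given $\varepsilon>0$, choose $\eta>0$ with $\eta(2M+\varepsilon R)<\varepsilon$.

*Claim.* Let $x\in K$, $v\in Y(x)$ and $d=-v-\eta x$. There is a continuous $C$-convex map $\varphi$ on a convex neighborhood of $K$ such that

$$\max_{y\in K}|\varphi(y)-f(x,y)|<c\varepsilon,\qquad\varphi(x+sd)<\varphi(x)\ \text{ for some }s>0.\tag{1}$$

Here $c$ depends only on $R$ and $e$.

Suppose first that $q=x+tv\in\operatorname{int}K$ for some $t>0$. For small $\tau>0$ put

$$\varphi(y)=f(x,(1-\tau)y+\tau q)+\varepsilon\langle v,y\rangle e.$$

On the segment $[x,q]$ the map $f(x,\cdot)$ is $C$-convex, starts at $0$ and stays in $C$. It is therefore nondecreasing there. So for small $s>0$,

$$\varphi(x-sv)\le\varphi(x)-s\varepsilon e.$$

Convexity on $[0,x]$ gives $\varphi(x-s\eta x)\le\varphi(x)+s\eta(2M+\varepsilon R)e$. Averaging the two inequalities yields $\varphi(x+\frac s2d)<\varphi(x)$.

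Otherwise the ray from $x$ in direction $v$ can be separated from $K$. So $K$ has an outer normal $\nu\ne0$ at $x$ with $\langle\nu,v\rangle\ge0$. Since $\langle\nu,x\rangle>0$, we get $\langle\nu,d\rangle<0$. Put

$$\varphi(y)=f(x,(1-\tau)y)+\max\{0,\varepsilon+\Lambda\langle\nu,y-x\rangle\}\,e.$$

On $K$ the maximum lies in $[0,\varepsilon]$. By convexity, the difference quotients of the first term at $x$ in direction $d$ are bounded above for small steps. Taking $\tau$ small, then $\Lambda$ large, then $s$ small, we obtain (1). The claim is proved.

For fixed $\varphi$ and $s$, condition (1) is open in $(x,v)\in K\times S^{n-1}$, and it persists when $s$ is decreased. Cover the part of $\operatorname{Gr}Y$ over $K$ by finitely many such open sets $N_i$, with maps $\varphi_i$.

Let $U$ have radius $3r$. Choose $\lambda>1$ close to $1$. Then choose a $\delta$-selection $v$ as in (iii), with $\delta$ small and $\delta<\operatorname{dist}(K,\partial(\lambda K))$. The sets

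$$V_i=\{x\in K:\ |x-x_0|<2r,\ (x,v(\lambda x))\in N_i\}$$

then cover $\{x\in K:|x-x_0|<2r\}$.

For such $x$ put $d(x)=-v(\lambda x)-\eta x$. If $x\in\partial K$, then $-v(\lambda x)=-u(\lambda x)$ points from $x$ to the interior point $y(\lambda x)/\lambda$, and $-x$ points from $x$ to $0$. So in all cases $x+sd(x)\in K$ for small $s>0$.

Take a partition of unity $\beta_0,\beta_1,\dots$ on $K$ subordinate to $\{|x-x_0|>r\}$ and the sets $V_i$. Define

$$f'(x,y)=\beta_0(x)f(x,y)+\sum_{i\ge1}\beta_i(x)\bigl(\varphi_i(y)-\varphi_i(x)\bigr).$$

Then $(f',K)$ is a problem and $|f'-f|\le2c\varepsilon$. If $|x-x_0|\le r$, then $f'(x,x+sd(x))<0$ for small $s$, so $x$ is not a solution. Since $r$ does not depend on $\varepsilon$, (iv) follows. ∎

The equivalence of (i) and (iv) proves the last sentence of Theorem 1.1.

## 4. Lower Semicontinuity of Ω at a Given Solution

**Theorem 4.1.** *For semialgebraic problems with $n\le2$, stability of a given rational solution $x_0$ is decidable.*

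*Proof.* For $n=1$, Theorem 3.1 says that $x_0$ is unstable exactly when one of $\pm1$ lies in $Y(z)$ for all $z$ near $x_0$. This is a first-order condition.

Let $n=2$, and let $Z$ be the closed set $\{z:Y(z)=S^1\}$. Triangulate a neighborhood of $x_0$ so that $x_0$ is a vertex and $\operatorname{Gr}Y$ is trivial over each open simplex. For $0<t<1$ let $U_t$ be the closed star of $x_0$ shrunk by the factor $t$.

A *branch* on $U_t$ is a set-valued map $J$ with closed graph such that each $J(z)$ is a component of $Y(z)$. Over each open simplex, a branch is constant in the trivialization. So every branch is a restriction of one of finitely many semialgebraic candidates. For each candidate we can decide whether it is a branch on some $U_t$.

For a branch $J$, the sets $S^1\setminus J(z)$ with $z\in U_t\setminus Z$ are nonempty open arcs, and their graph is open. Averaging local choices inside these arcs gives a continuous map $\sigma:U_t\setminus Z\to S^1$ with $-\sigma(z)\notin J(z)$, unique up to homotopy.

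Call $J$ *unwound* if $\sigma$ is null-homotopic. Unless $Z\cap U_t=\{x_0\}$, the components of $U_t\setminus Z$ are contractible and every branch is unwound. In the remaining case we search for a semialgebraic $\sigma$ on $\partial U_t$ and compute its degree. It therefore suffices to show that $x_0$ is unstable if and only if some $U_t$ carries an unwound branch.

Let $J$ be unwound, and let $Q=\{z\in U_t:\operatorname{dist}(z,Z)\ge\varepsilon\}$. Measuring angles from $\sigma(z)$ turns $J(z)$ into a compact interval in $(-\pi,\pi)$. Cellina's theorem gives an $\varepsilon$-selection on $Q$ homotopic to $\sigma$. By Borsuk's theorem it extends over $U_t$. Any extension is an $\varepsilon$-selection, because the remaining points are within $\varepsilon$ of $Z$. Hence $x_0$ is unstable.

Conversely, let $v_k$ be $1/k$-selections on some $U_t$. We may assume that their graphs converge to the graph of a map $J_0\subset Y$. Each $J_0(z)$ is nonempty. It is connected, because the $v_k$ map small connected neighborhoods of $z$ to connected sets.

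Let $J(z)$ be the component of $Y(z)$ containing $J_0(z)$. If $z_k\to z$, then any Hausdorff limit of the sets $J(z_k)$ is connected, lies in $Y(z)$ and meets $J_0(z)$. So $J$ is a branch. If $Z\cap U_t=\{x_0\}$, then $v_k\ne-\sigma$ everywhere on $\partial U_t$ for large $k$. Thus $\sigma$ has the degree of $v_k|_{\partial U_t}$, which is zero. ∎

For $n=3$ we use the following *avoidance problem*. We are given a compact polygonal surface $P\subset\mathbb R^2$ and piecewise linear maps $q_1,\dots,q_6:P\to\mathbb C$ whose values are distinct at each point. We are also given a piecewise linear map $s:\partial P\to\mathbb C$ with $s(\theta)\ne q_j(\theta)$ for all $\theta$ and $j$. All data are rational. Does $s$ extend continuously over $P$ so that these inequalities still hold?

**Proposition 4.1.** *The avoidance problem is undecidable.*

Mihailova's subgroup was placed in braid groups by Makanina [16], and undecidable orbit problems for automorphisms of free groups go back to Miller [18]. The point here is to encode such a problem over a planar base.

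*Proof. Step 1: the construction.* Let $E\subset\mathbb C$ be the figure eight formed by the curves $|\operatorname{Re}w-c|+|\operatorname{Im}w|=1$ for $c=2,4$, with base point $3$. Then $\pi_1(E\times(-E))=\mathbb F\times\mathbb F$.

A loop $g$ in $E\times(-E)$, together with the four fixed points $\pm2,\pm4$, is a pure braid. It induces by transport an automorphism $T_g$ of the free group

$$G=\pi_1(\mathbb C\setminus\{\pm2,\pm3,\pm4\},0).$$

The isotopies defining this transport can be taken to fix the strip $|\operatorname{Re}w|\le1/2$. The map $g\mapsto T_g$ is injective. Indeed, $\mathbb F$ embeds in the pure braid group on three strands by the Fadell–Neuwirth sequence, and Artin's representation is faithful [1, Chapter 1].

Choose free generators $z_1,\dots,z_6$ of $G$, each winding once about one puncture, lying alternately in the right and left half-planes. Then $T_g(z_i)$ has the same winding numbers as $z_i$. We can compute a polygonal loop representing it which, apart from its base point, lies in the same open half-plane as $z_i$.

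Let $H$ be as in Lemma 2.1(iii), with $r$ generators, and let $P_0$ be a disc with $r$ holes. Choose a piecewise linear map $q:P_0\to E\times(-E)$ which equals $(3,-3)$ on a disc $D\subset\operatorname{int}P_0$ and satisfies $q_*\pi_1(P_0)=H$. Let $q_1,\dots,q_6$ be the two components of $q$ and the constants $\pm2,\pm4$. Obtain $P$ by removing from $P_0$ two small open discs $D_1,D_2\subset D$ with disjoint closures.

Put $N=4r+5$. Given $g\in\mathbb F\times\mathbb F$, define $s$ as follows.

- On $\partial P_0$, let $s=1/2$.
- On $\partial D_1$, oriented as boundary of $P$, let $s$ trace $(z_1\cdots z_6)^N$.
- On $\partial D_2$, oriented oppositely to the boundary of $P$, let $s$ trace $(T_g(z_1)\cdots T_g(z_6))^N$.

Each of the last two circles is divided into $6N$ segments, which we call *letters*. We show that $s$ extends if and only if $g\in H$.

*Step 2: if $g\in H$, then $s$ extends.* Join $D_1$ to $D_2$ by a simple arc in $D$. By an isotopy of $P_0$ fixing $D_1$, drag $D_2$ around a loop whose image under $q$ is $g$. The arc becomes a simple arc in $P$ whose image under $q$ represents $g$.

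A regular neighborhood $\Delta$ of the union of this arc with $D_1$ and $D_2$ is a disc. Trivialize the bundle of punctured planes over $\Delta$, fixing the strip. In this trivialization the loops prescribed on $\partial D_1$ and $\partial D_2$ are homotopic. Hence $s$ extends over $\Delta\cap P$ with the value $1/2$ on $\partial\Delta$. Put $s=1/2$ outside $\Delta$.

*Step 3: if $s$ extends, then $g\in H$.* After a small perturbation of the extension, $\{\operatorname{Re}s=0\}$ consists of circles and $6N$ disjoint arcs. The ends of these arcs are the endpoints of the letters. Cut $P$ along the arcs only.

Along an arc, $s-q_j$ stays in an open half-plane and has equal end values, so it has winding number zero. A letter contributes to the winding number of exactly one map $s-q_j$. With the boundary orientation, it contributes $+1$ if it lies on $\partial D_1$ and $-1$ if it lies on $\partial D_2$.

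Around a piece that is a disc, all six winding numbers vanish. So such a piece has an even number of letters. If it has two, we call it a *rectangle*. Its letters are then a letter $z_i$ on $\partial D_1$ and a letter $T_g(z_i)$ on $\partial D_2$, with the same $i$.

For a piece $Q$ with $l(Q)$ letters and Euler characteristic $\chi(Q)$, put $\kappa(Q)=l(Q)/2-\chi(Q)$. Rectangles have $\kappa=0$, and all other pieces have $\kappa\ge l/4$. Since $\chi(P)=-(r+1)$ and each cut raises $\chi$ by one,

$$\sum_Q\kappa(Q)=6N-\bigl(6N-(r+1)\bigr)=r+1.$$

So at most $4(r+1)<N$ letters lie outside rectangles. Hence in one of the $N$ blocks $z_1\cdots z_6$ on $\partial D_1$, all six letters lie in rectangles.

The map $q$ sends each arc from $\partial D_1$ to $\partial D_2$ to a loop whose class lies in $H$. The two arcs bounding a rectangle give the same class, and rectangles at consecutive letters share an arc. So our six rectangles determine a single element $h\in H$.

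On the arcs, $s$ takes values in the imaginary axis, which is contractible and fixed by transport. The $i$th rectangle therefore shows that $T_h(z_i)=T_g(z_i)$. Thus $T_h=T_g$, and $g=h\in H$. ∎

**Theorem 4.2.** *Let $n\ge3$, let $K$ be the unit ball, and let $C=\mathbb R^{2n+6}_+$. For semialgebraic problems having $0$ as a solution, stability of $0$ is undecidable.*

*Proof.* Let $n=3$. Take an instance of the avoidance problem and place $P$ in $S^2$ by stereographic projection. Let $P^+$ be $P$ with a closed outer collar attached. Extend $q_j$ and $s$ to the collar, constantly along its fibres. For $\theta\in S^2$ put

$$\mu(\theta)=\operatorname{dist}(\theta,S^2\setminus P^+),\qquad\nu(\theta)=\min\{\mu(\theta),\operatorname{dist}(\theta,P)\}.$$

On $\mathbb C$ let $\ell_1=\operatorname{Re}$, $\ell_2=\operatorname{Im}$ and $\ell_3=-\ell_1-\ell_2$. Choose a rational $\rho>0$ such that at each $\theta$ the points $q_j(\theta)$, and $s(\theta)$ where defined, are more than $4\rho$ apart. Choose a rational $R$ such that the triangle $\Sigma=\{w:\ell_i(w)\ge-R,\ i=1,2,3\}$ contains the discs of radius $2\rho$ about all these points.

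Write $x=t\theta$ with $t\ge0$ and $\theta\in S^2$, and write $y-x=(\zeta,\xi)\in\mathbb C\times\mathbb R$. Let $f(x,y)$ have the twelve components

$$t\mu(\theta)\bigl(|\zeta-\xi q_j(\theta)|-\rho\xi\bigr),\qquad t\mu(\theta)\bigl(\ell_i(\zeta)+R\xi\bigr),\qquad t\nu(\theta)\,\ell_i\bigl(\zeta-\xi s(\theta)\bigr),$$

where $1\le j\le6$ and $1\le i\le3$. Each is read as $0$ where its weight $t\mu$ or $t\nu$ vanishes. This is a semialgebraic problem, and $0$ is a solution.

Let $|x|<1$. If $x=0$ or $\theta\notin\operatorname{int}P^+$, then $Y(x)=S^2$. Otherwise $Y(x)$ consists of the directions of the vectors $(w,1)$ such that

$$w\in\Sigma,\qquad|w-q_j(\theta)|\ge\rho\ \text{ for all }j,\qquad w=s(\theta)\ \text{ if }\theta\notin P.\tag{2}$$

Suppose that $s$ extends over $P$. Project the extension onto $\Sigma$ and push it radially out of the discs of radius $\rho$ about the $q_j$. This gives a continuous $w$ on $P^+$ satisfying (2). Extend it to a continuous map $w:S^2\to\mathbb C$. The direction of $(\min\{t/\varepsilon,1\}\,w(\theta),1)$ is then an $\varepsilon$-selection on $\{|x|\le1/2\}$. So $0$ is unstable.

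Conversely, suppose that $0$ is unstable. Let $P'\subset\operatorname{int}P^+$ be $P$ with a thin part of the collar attached. For small $\varepsilon$, an $\varepsilon$-selection on a fixed small sphere about $0$ gives a continuous map $w:P'\to\mathbb C$. It satisfies $|w-q_j|>\rho/2$ and is arbitrarily close to $s$ on $\partial P'$.

Compose $w$ with a homeomorphism $P\to P'$ close to the identity, and correct the small error on $\partial P$ by Tietze's theorem. The result solves the avoidance problem. Proposition 4.1 now settles $n=3$.

For $n>3$, let the twelve components depend only on the first three coordinates, and add the components $\pm(y_i-x_i)$ for $i>3$. Near $0$, the sets $Y(x)$ are the previous ones, placed in $S^2\subset S^{n-1}$. The same equivalence follows. ∎

## 5. Continuity of Ω

Let the problem be semialgebraic. Partition $\Omega$ into cells over which $\operatorname{Gr}Y$ is trivial. Call $x\in\Omega$ *regular* if some neighborhood of $x$ in $\Omega$ lies in a single cell. The regular solutions form a dense open semialgebraic subset $\Omega^\circ$ of $\Omega$.

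Let $x\in\Omega^\circ$ lie in a cell of dimension $d$, and let $L$ be the coordinate subspace complementary to the base of that cell. Points near $x$ are uniquely of the form $a+b$, with $a\in\Omega$ near $x$ and $b\in L$ small.

**Definition 5.1.** Let $\varrho:O\to Y(x)$ be a retraction of an open neighborhood of $Y(x)$ in $S^{n-1}$. Let $D$ be a closed ball about $x$ in $x+L$, so small that $D\cap\Omega=\{x\}$ and $Y(z)\subset O$ for $z\in D$. The *index* of $x$ is the homotopy class of

$$\varrho\circ u:\partial D\cong S^{n-d-1}\to Y(x).$$

It is *trivial* if this map extends over $D$. For $d=n$, this means that $Y(x)\ne\emptyset$.

Shrinking $D$ does not change the index. Neither does another continuous choice of descent points on $\partial D$, because the descent points for a given $z$ form a convex set.

**Theorem 5.1.** *A regular solution is unstable if and only if its index is trivial, and this property is constant on each component of $\Omega^\circ$. Consequently, a semialgebraic problem is stable if and only if the index is nontrivial at one chosen point in each of the finitely many components of $\Omega^\circ$.*

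*Proof.* Let $B$ be a small closed ball about $x$ in its cell. Let $\Theta_a:Y(x)\to Y(a)$, for $a\in B$, be the trivialization, normalized so that $\Theta_x$ is the identity.

If $d=n$, the maps $a\mapsto\Theta_a(v)$ and Theorem 3.1 show that $x$ is unstable exactly when $Y(x)\ne\emptyset$. This condition is constant on $B$. From now on let $d<n$.

Suppose that $x$ is unstable, and take $D$ inside the ball $U$ of Theorem 3.1(iii). For small $\varepsilon$, the $\varepsilon$-selection given there maps $D$ into $O$ and equals $u$ on $\partial D$. So the index is trivial.

For the other assertions, retract a neighborhood of the part of $\operatorname{Gr}Y$ over $B$ onto that part, which we identify with $B\times Y(x)$. For $a\in B$ and $0<|b|\le\delta_0$, with $\delta_0$ small, the retraction can be applied to $(a+b,u(a+b))$. Let $\alpha(a,b)\in Y(x)$ be the second coordinate of the result. Since $\operatorname{Gr}Y$ is closed,

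$$\sup_{a\in B}\bigl|\Theta_a(\alpha(a,b))-u(a+b)\bigr|\to0\quad\text{as }b\to0.\tag{3}$$

So the index at an interior point $a$ of $B$ is represented by $\Theta_a\circ\alpha(a,\cdot)$ on a small sphere. It is trivial exactly when $\alpha$ is null-homotopic, and this does not depend on $a$.

Suppose that $\alpha$ is null-homotopic. For small $\delta$, extend its restriction to $B\times\{|b|=\delta\}$ to a map $\bar\alpha:B\times\{|b|\le\delta\}\to Y(x)$. Put $v_0(a+b)=\Theta_a(\bar\alpha(a,b))\in Y(a)$.

By (3), $u-v_0$ is uniformly small where $|b|=\delta$. Extend this difference inward with the same bound, add it to $v_0$, and normalize. Use $u$ itself where $\delta\le|b|\le\delta_0$. As $\delta\to0$, this gives $\varepsilon$-selections on a fixed neighborhood of $x$ for every $\varepsilon$. Thus $x$ is unstable.

The last assertion follows because $\Omega^\circ$ is dense and the stable solutions form a closed set. ∎

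**Corollary 5.1.** *There is an algorithm which decides stability of every semialgebraic problem for which all the sets $Y(x)$, $x\in\Omega$, are admissible.*

*Proof.* By Remark 2 we can compute $\Omega^\circ$ and an algebraic point $x$ in each component. For each such $x$ we can compute a triangulation of $Y(x)$ and data $\varrho,D$ as in Definition 5.1.

Being a descent point is an open condition. So some polynomial map with rational coefficients selects descent points on $\partial D$, and a search finds one. We obtain a simplicial representative of the index, to which Proposition 2.1 applies. ∎

**Theorem 5.2.** *Stability of semialgebraic problems with $n\le4$ is decidable.*

*Proof.* It suffices to show that every compact connected polyhedron $Y\subset S^3$ is admissible. This is clear if $Y=S^3$. Otherwise, a regular neighborhood $W$ of $Y$ is a compact $3$-manifold with nonempty boundary.

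Let $W=W_1\#\cdots\#W_k$ be its prime decomposition [11]. By Alexander's theorem each $W_i$ embeds in $S^3$. So each $W_i$ has nonempty boundary and is irreducible, and by the sphere theorem it is aspherical [11].

Removing an interior ball from $W_i$ gives the homotopy type $W_i\vee S^2$, with the new boundary sphere as the second summand. Hence

$$Y\simeq(W_1\vee\dots\vee W_k)\vee\bigvee_{k-1}S^2.$$

Each $W_i$ is a ball or a Haken manifold, so $\pi_1(W_i)$ is residually finite [12]. Wedges preserve asphericity, and free products preserve residual finiteness. Thus $Y$ is admissible. ∎

**Theorem 5.3.** *For each $n\ge5$ there is an $m$ such that stability is undecidable for semialgebraic problems with $C=\mathbb R^m_+$ and $K=\{x\in\mathbb R^n:|x|\le2\}$.*

*Proof.* Place the polyhedron $X$ of Lemma 2.1(iv), with rational vertices, in the part of the hyperplane $\{v_n=1/2\}$ inside the unit ball. Choose a relatively open neighborhood of $X$ in this hyperplane which retracts onto $X$. Let $O$ be the open cone of its positive multiples.

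By compactness there are $c_1=0,c_2,\dots,c_k\in\mathbb Q^n$ such that the convex functions $p_i(v)=|v|-\langle c_i,v\rangle$ satisfy

$$p_i>0\ \text{ on }X\text{ for all }i,\qquad\{v\ne0:\ p_i(v)\ge0\text{ for all }i\}\subset O.\tag{4}$$

Indeed, each unit vector outside $O$ is excluded by a vector $c_i$ close to it and slightly longer.

Let $\gamma$ be a rational polygonal loop in $X$, parametrized by the boundary of $[-1,1]^2$. With $t=\max\{|x_1|,|x_2|\}$, put $a(x)=t\,\gamma(x_1/t,x_2/t)$, and put $a=0$ on $\Pi=\{x_1=x_2=0\}$. Let $d_1,\dots,d_{2n}$ be the coordinate unit vectors and their negatives. Define $m=2nk$ components by

$$f_{ij}(x,y)=p_i(y-x+a(x))-p_i(a(x))+\Lambda(|x|-1)_+\langle d_j,y-x\rangle,$$

where $\Lambda$ is a large constant chosen below. Since $p_1\ge0$, the origin is a solution. We show that the problem is stable if and only if $\gamma$ is not contractible in $X$. The theorem then follows from Lemma 2.1(iv).

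Suppose that $\gamma$ extends to a map $\bar\gamma:[-1,1]^2\to X$. Where $t\le\delta$, replace $a(x)$ by $\delta\bar\gamma(x_1/\delta,x_2/\delta)$, and call the new map $a_\delta$. The resulting problems converge to $(f,K)$ as $\delta\to0$. For $|x|\le1$, the point $y=x-a_\delta(x)\in K$ gives the values $-p_i(a_\delta(x))<0$. So $0$ is unstable.

Now suppose that $\gamma$ is not contractible. We first treat solutions outside $\Pi$. For $x\in\operatorname{int}K\setminus\Pi$, the gradients of the functions $f_{ij}(x,\cdot)$ at $x$ have convex hull

$$\Phi(x)=\operatorname{co}\{\nabla p_i(a(x))\}+\Lambda(|x|-1)_+\operatorname{co}\{d_j\}.$$

The first summand is constant on rays and bounded independently of $\gamma$. If $x$ is a solution, then $0\in\Phi(x)$. If $0\in\operatorname{int}\Phi(x)$, then $Y(x)=\emptyset$, so $x$ is a stable solution by Lemma 3.1 and Theorem 3.1.

Choose $\Lambda$ so that $0\in\operatorname{int}\Phi(x)$ whenever $|x|\ge3/2$. By Remark 1, all points of $\partial K$ are then stable solutions. An interior solution $x\notin\Pi$ has $|x|>1$, since otherwise $y=x-a(x)$ excludes it. So $0\in\operatorname{int}\Phi(\lambda x)$ for $\lambda>1$ close to $1$, and $x$ is stable as a limit of stable solutions.

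It remains to consider a solution $\bar x\in\Pi\cap\operatorname{int}K$. Suppose that it is unstable. Fix $\rho$ with $0<\rho<\operatorname{dist}(\bar x,\partial K)$. Let $D$ be a small square centred at $\bar x$ and parallel to the $(x_1,x_2)$-plane. For $x\in D$, $v\in Y(x)$ and $0\le s\le\rho$, averaging the inequalities $f_{ij}(x,x+sv)\ge0$ over $j$ gives

$$p_i(a(x)+sv)\ge p_i(a(x))\ge0.$$

The last inequality is strict on $\partial D$, and $|a|<\rho$ on $D$. By (4), $a(x)+sv\in O$ whenever $x\in\partial D$ or $s=\rho$.

By compactness this remains true for the values $v=v(x)$ of an $\varepsilon$-selection with $\varepsilon$ small. So $a|_{\partial D}$ is homotopic in $O$ to the restriction of the map $a+\rho v:D\to O$. Retracting $O$ onto $X$ then contracts $\gamma$, a contradiction. ∎

Theorems 4.1, 4.2, 5.2 and 5.3 together prove Theorem 1.1.

**Remark 3.** If $m=1$, then $Y(x)=S^{n-1}$ at every solution. Theorem 5.1 then says that a semialgebraic problem is stable exactly when it has finitely many solutions and $u$ has nonzero degree around each. So Theorem 5.3 has no scalar counterpart.

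## 6. Applications

Let $f(x,y)=F(x)(y-x)$, where $F$ is a continuous $m\times n$ matrix function. Stability keeps the meaning of Definition 2.1. Semialgebraic methods have previously been used to study the structure of the solution sets of such problems [14].

**Theorem 6.1.** *There is a single algorithm which decides stability of semialgebraic vector variational inequalities in all dimensions.*

*Proof.* We verify the hypothesis of Corollary 5.1. Let $T$ be the open convex cone of directions pointing from $x$ into $\operatorname{int}K$. Then

$$Y(x)=A\cup B,\qquad A=S^{n-1}\setminus T,\qquad B=\{v\in S^{n-1}:F(x)v\in C\}.$$

The set $B$ is the unit sphere of a subspace, possibly empty, or it is contractible. If $x\in\operatorname{int}K$, then $Y(x)=B$, which is admissible.

Let $x\in\partial K$. For any $w\in T$, normalized segments contract $A$ to the direction of $-w$. If $B$ is contractible, then $Y(x)$ is homotopy equivalent to the suspension of $A\cap B$. If $B$ is a sphere, then either $B\subset A$, or we can choose $w\in B\cap T$. In the latter case $A\cap B$ is contractible and $Y(x)\simeq B$.

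Finally, each component of the suspension of a finite complex is homotopy equivalent to a wedge of circles and a simply connected complex. So $Y(x)$ is admissible in every case. ∎

To treat a single solution, we need a polynomial form of Lemma 2.1(ii). Call a map into $\mathbb R^3$ *removable* on a compact set if it is a uniform limit there of continuous maps without zeros.

**Lemma 6.1.** *From $(X,A,g)$ as in Lemma 2.1(ii), one can compute rational polynomial maps $\rho:\mathbb R^9\to\mathbb R$ and $h:\mathbb R^9\to\mathbb R^3$ and an embedding $X\subset O=\{\rho>0\}$ such that:*

(i) *if $g$ extends over $X$, then $h$ is removable on every compact subset of $O$;*

(ii) *if $h$ is removable on $X$, then $g$ extends over $X$.*

*Proof.* Embed $X$ linearly in $\mathbb R^9$. We search for $\rho$, polynomial maps $h_1,h_2:\mathbb R^9\to\mathbb R^3$, finitely many open balls $B_j=B(c_j,r_j)$, and a continuous semialgebraic map $\varrho:O\cup\bigcup B_j\to X$ with these properties:

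(a) $X\subset O$, the closures of the $B_j$ miss $A$, and on $A$ we have $\varrho=\mathrm{id}$ and $\langle h_1,h_2\rangle>0$;

(b) on each $B_j$, one of the six components of $(h_1,h_2)$ has no zero;

(c) on $O\setminus\bigcup B_j$, the map $\varrho$ takes values in $A$ and $\langle h_1,g\circ\varrho\rangle>0$.

Such data exist, so the search terminates. Indeed, $(g,g):A\to\mathbb R^6\setminus\{0\}$ extends over $X$, because $\dim X=4$. Let $(h_1,h_2)$ approximate an extension. Let $\varrho$ be defined near $X$, fix $A$, and send a neighborhood of $A$ into $A$. The requirements in (c) hold on an open set $A'\supset A$. Cover $X\setminus A'$ by small balls, and choose $\rho$ with $X\subset\{\rho>0\}\subset A'\cup\bigcup B_j$. Such a $\rho$ is obtained by polynomial approximation on a large ball, followed by subtraction of a high power of $|y|^2/R^2$ for a suitable $R$.

Put

$$\psi=\langle h_1,h_2\rangle\prod_j(|y-c_j|^2-r_j^2),\qquad h=\psi^2h_1.$$

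Then $h$ and $\psi$ have the same zeros. On $A$ we have $\langle h,g\rangle>0$, so (ii) follows from Borsuk's theorem.

Let $\bar g$ extend $g$. We compare $h$ and $\bar g\circ\varrho$, as maps into $\mathbb R^3\setminus\{0\}$, on a component $Q$ of $O\setminus\{h=0\}$. If $Q$ misses all the balls, they are homotopic by (c). Otherwise $Q$ lies in some $B_j$, so $\bar g\circ\varrho$ is null-homotopic on $Q$. So is $h$, by (b), because $h\simeq h_1\simeq\pm h_2$ on $Q$.

Thus $h\simeq\bar g\circ\varrho$ on $O\setminus\{h=0\}$. On any compact subset of $O$, Borsuk's theorem now lets us replace $h$ on $\{|h|\le\delta\}$ by a map into the sphere of radius $\delta$. This proves (i). ∎

**Theorem 6.2.** *Consider VVIs with $K=[-1,1]^n$ and $C=\mathbb R^{n-2}_+$, where $n$ is part of the input and each row of $F$ is a rational affine map with skew-symmetric linear part, hence monotone. It is undecidable whether $0$ is a stable solution.*

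*Proof.* Take $\rho,h$ from Lemma 6.1 and an even integer $D$ exceeding their degrees. For $x=(y,t)\in\mathbb R^{10}$ define the forms

$$\hat\rho(x)=t^D\rho(y/t),\qquad\hat h(x)=t^Dh(y/t).$$

Introduce a variable $b_\mu$ for each of the $N$ monomials $\mu$ in $x$ of degree $1,\dots,D-1$, and put $b_1=1$ for the constant monomial. For each monomial of degree $1,\dots,D$ fix a factorization $\mu=x_j\mu'$, and put $\mu^b(x)=x_jb_{\mu'}$. Obtain $\hat\rho^b$ and $\hat h^b$ by replacing each monomial $\mu$ by $\mu^b$. Then

$$B_bx=\bigl(-(\mu^b(x))_{1\le\deg\mu<D},\ -\hat\rho^b(x),\ \hat h^b(x)\bigr)\in\mathbb R^{N+4}$$

is linear in $x$ and affine in $b$.

Let $n=N+14$. For $z=(x,x')\in\mathbb R^{10}\times\mathbb R^{N+4}$ and $\omega=(a,b,s)\in\mathbb R^{10}\times\mathbb R^N\times\mathbb R$, put

$$F_\omega(z)=(-B_b^{\mathsf T}x',\ B_bx)+(\omega,0).$$

Let $\Sigma\subset\{s\ge0\}$ be a rational $(n-3)$-simplex having $0$ in the relative interior of a facet. The rows of $F$ are the maps $F_\omega$ at the vertices of $\Sigma$. Since $F_\omega$ is affine in $\omega$, a point $z\in\operatorname{int}K$ is a solution exactly when $F_\omega(z)=0$ for some $\omega\in\Sigma$. In particular, $0$ is a solution.

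The first $n-3$ equations of $F_\omega(z)=0$ form a unitriangular linear system in $\omega$. Its solution $\omega(z)$ has $b_\mu=\mu(x)$ and $s=\hat\rho(x)$. The last three components of $F_{\omega(z)}(z)$ equal $\hat h(x)$.

Suppose that $g$ extends, and let $\eta>0$. By Lemma 6.1(i), some continuous $h'$ within $\eta$ of $\hat h$ has no zero on $\{x\in[-1,1]^{10}:\hat\rho(x)\ge\eta\}$. Add $(0,0,\eta,h'(x)-\hat h(x))$ to every $F_\omega$. An interior solution would now require $\hat\rho(x)\ge\eta$ and $h'(x)=0$, which is impossible. So $0$ is unstable.

Conversely, suppose that $0$ is unstable. By Theorem 3.1, a fixed ball about $0$ carries, for each $\eta>0$, a continuous unit field $v$ with $\langle F_\omega,v\rangle>-\eta$ for all $\omega\in\Sigma$. Hence $F_\omega+\eta v\ne0$ there.

Fix a small $t>0$. On the copy $\{((ty,t),0):y\in X\}$ of $X$ we have $\omega(z)\in\operatorname{int}\Sigma$. For small $\eta$, the first $n-3$ equations of $F_\omega+\eta v=0$ therefore have a continuous solution $\omega_\eta(z)\in\Sigma$, which tends uniformly to $\omega(z)$ as $\eta\to0$. The last three components of $F_{\omega_\eta}+\eta v$ have no zero and tend to $t^Dh(y)$. So $h$ is removable on $X$, and $g$ extends. Lemma 2.1(ii) completes the proof. ∎

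**Remark 4.** The destabilizing problems in this proof are VVIs on the same cube. So Theorem 6.2 also holds when only continuous perturbations of the operator $F$ are allowed. We make no such claim for Theorem 6.1.
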